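# Sharp Limits on Informative Dropout for Incremental Intervention Effects with Many Timepoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental intervention effects are identified in longitudinal studies when dropout is missing at random. We determine how far this assumption can be weakened when the number of timepoints $T$ is large. Treatments are binary with unknown propensity scores, and the outcome is bounded. The $j$-th and later missed visits may change the log-probability of staying in the study by at most $\rho_j$. We find the worst-case bias of the missing-at-random formula up to universal constants, for every $T$, every nonincreasing sequence $\rho$ and every odds multiplier $\delta$.

A threshold appears when this dependence has size $\Lambda/T$ and is confined to the first $k$ missed visits. For fixed $\Lambda>0$ and $\delta\neq1$, the worst-case bias vanishes if $k/\sqrt T\to0$. It tends to the full range of the outcome if $k/\sqrt T\to\infty$, even when every subject completes the study with probability at least $e^{-\Lambda}$. For the ordinary mean it vanishes whenever $k/T\to0$. At the threshold we find the exact limit, a shift on the probit scale, and evaluate its constant as $\delta\to1$. Finally, for $\delta\ne1$ and $k$ at least of order $\sqrt T$, identification fails by a fixed margin at every observed distribution with treatment overlap, enough dropout, and covariates that reveal the outcome gradually.

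## 1 Introduction

Studies based on diaries and wearable devices record treatment at hundreds of visits, and almost no subject follows any given treatment sequence. Kennedy (2019) introduced incremental interventions, which multiply the odds of treatment by $\delta$ at each visit and need no treatment positivity. Kim, Kennedy and Naimi (2019), henceforth KKN, extended them to studies with dropout and showed that they can give large gains in precision as $T$ grows. Their identification theorem assumes that dropout is missing at random (MAR). They leave sensitivity to this assumption as an open problem.

Selection models for informative dropout are well developed (Scharfstein et al., 1999; Robins et al., 2000). A common restriction is non-future dependence, under which dropout may depend on the first missed visit but on no later one (Kenward et al., 2003). Díaz (2026) studies longitudinal causal effects under a self-censoring model. For unmeasured confounding, Tan (2023) represents sharp longitudinal bounds as optimization problems, and Shen et al. (2026) bound incremental effects, working with one and two timepoints. Namkoong et al. (2020) and Bruns-Smith and Zhou (2023) show how confounding bias can grow with the horizon. To our knowledge, no earlier work determines how much informative dropout an incremental effect can tolerate as $T$ grows.

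In this paper we answer that question for bounded outcomes and unknown propensity scores. Theorem 3.1 gives the worst-case bias of the KKN formula up to universal constants, and no estimator has worst-case error below half of this bias. When the total informative dropout is held fixed, the ordinary mean tolerates dependence on $o(T)$ missed visits. An incremental effect with fixed $\delta\ne1$ tolerates only $o(\sqrt T)$. Theorems 4.1 and 4.2 describe the transition exactly. Theorem 4.3 shows that identification fails across a broad class of observed distributions, including some that look completely random.

Several of our tools come from elsewhere. Square-root accumulation of small likelihood ratios, and its Gaussian limit, are familiar from differential privacy (Dwork et al., 2010; Dong et al., 2022). That argument alone gives the order of our upper bound at fixed $\delta\ne1$, although it is far from sharp at $\delta=1$. Our dyadic decomposition is in the spirit of martingale approximation (Maxwell and Woodroofe, 2000). The lower bounds, the dependence on $\delta$ and the exact limit are new.

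## 2 Setup

At visits $t=0,\dots,T$ a subject has data $O_t=(X_t,A_t)$. The Euclidean vector $X_t$ contains covariates and intermediate outcomes, and $A_t\in\{0,1\}$ is the treatment, with $A_T=0$. Overbars denote histories, and $H_t=(\overline O_{t-1},X_t)$. The outcome $Y\in[0,1]$ is a function of $H_T$. The full data $Z=\overline O_T$ have law $P$.

We observe $(R_t,R_tO_t)_{t\le T}$, where $1=R_0\ge R_1\ge\dots\ge R_T$ indicate who is still in the study. This is the data structure of KKN with the visits renumbered. Dropout is described by
$$w_t(z)=\mathbb P(R_t=1\mid Z=z,\ R_{t-1}=1)\in(0,1].$$
A *model* consists of $P$, $w=(w_1,\dots,w_T)$ and the outcome $Y$.

For $\delta\in(0,\infty)$, let $\mathsf Q_\delta(P)$ be the law with the same covariate kernels as $P$, and with each propensity score $\pi_t=P(A_t=1\mid H_t)$ replaced by $\delta\pi_t/(\delta\pi_t+1-\pi_t)$. The target is
$$\psi(\delta)=\mathbb E_Q Y,\qquad Q=\mathsf Q_\delta(P).$$
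Under consistency and sequential randomization in the full population, this is the mean outcome under the incremental intervention (Kennedy, 2019). Those two assumptions place no restriction on $P$. We measure the strength of the intervention by
$$\theta=\frac{|\delta-1|}{\delta+1}\in[0,1).$$

Let $P^o$ be the law built from the distribution of $O_0$ and the observable kernels $\mathbb P(dO_s\mid\overline O_{s-1},R_s=1)$. The identifying expression of KKN is
$$\psi^o(\delta)=\mathbb E_{Q^o}Y,\qquad Q^o=\mathsf Q_\delta(P^o).$$
Their Theorem 3.1 gives $\psi^o=\psi$ when each $w_t$ depends only on $\overline O_{t-1}$.

## 3 Identification

For a subject who leaves at time $t$, the $j$-th missed visit is visit $t+j-1$. Fix a *profile* $\rho_1\ge\dots\ge\rho_T\ge0$, and set $\rho_j=0$ for $j>T$. We replace MAR by the following condition.

**Assumption M($\rho$).** *For $1\le t,j\le T$, if $z$ and $z'$ agree at all visits before $t+j-1$, then $|\log w_t(z)-\log w_t(z')|\le\rho_j$.*

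Dependence on the observed past is unrestricted. MAR is the case $\rho_1=0$, and $\rho_2=0$ gives non-future dependence. Dependence on later visits arises when dropout is driven by an unrecorded state, such as motivation or declining health, that predicts later covariates and adherence.

Define the worst-case bias
$$B_T(\rho,\delta)=\sup|\psi^o(\delta)-\psi(\delta)|,$$
where the supremum is over all models satisfying M($\rho$). Put
$$I_T(\rho,\delta)=\sqrt T\sum_{j=1}^T\rho_j\left(\frac1{\sqrt j}+\theta\right).$$

**Theorem 3.1.** *There is a universal $c>0$ such that the following hold for all $T$, $\rho$ and $\delta$.*

*(a) We have*
$$c\min\{1,I_T(\rho,\delta)\}\le B_T(\rho,\delta)\le4I_T(\rho,\delta).$$
*The lower bound holds in a model where the covariates and treatments are independent fair coins, treatment has no effect, and $w_t\ge e^{-\rho_1}$.*

*(b) Among models that also satisfy*
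$$A_s\perp\!\!\!\perp R_t\mid H_s\quad\text{for all }t\le s,\tag{1}$$
*the worst-case bias lies between $c\min\{1,I_T(\rho,1)\}$ and $4I_T(\rho,1)$, whatever the value of $\delta$.*

The proof is in Appendices A.2 and A.3. Condition (1) holds when each treatment is assigned by a fresh randomization that earlier dropout cannot anticipate. It is doubtful when the treatment is a subject's own adherence, as in the aspirin study analyzed by KKN.

Any confidence band for $\psi^o$ becomes a band for $\psi$ once it is widened by $4I_T$. The next result shows that changing the estimator cannot remove the bias.

**Corollary 3.1.** *For every sample size and every estimator $\widehat\psi$ based on independent observed records, the supremum of $\mathbb E|\widehat\psi-\psi(\delta)|$ over models satisfying M($\rho$) is at least $B_T(\rho,\delta)/2$.*

To see this, let $\omega_t=\mathbb P(R_t=1\mid\overline O_{t-1},R_{t-1}=1)$. The observed law is determined by $P^o$ and $\omega$. Hence $(P^o,\omega)$ is an MAR model with the same observed law as $(P,w)$, as in Molenberghs et al. (2008). Their targets are $\psi^o$ and $\psi$, and the triangle inequality gives the corollary.

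**Remark 1.** The term in $\theta$ has a simple source. Selection into the study acts on the data through bounded martingales. Under $P$, such a martingale has bounded total variance, so it can distort the covariates by only a limited amount. Under the intervention, its moves at treatment steps acquire a drift. That drift can keep returning it to the middle of its range, where it distorts the covariates again.

## 4 Infinite Time Horizon Analysis

### 4.1 The exact limit

We first define the constant that governs the limit. Consider $k$ visits, revealed in $2k$ steps $X_1,A_1,\dots,X_k,A_k$, with filtration $(\mathcal G_i)$. Let
$$v_k(\delta)=\sup\ \mathbb E_Q\sum_{i=1}^{2k}\operatorname{Var}_Q(U_i\mid\mathcal G_{i-1}).\tag{2}$$
Here the supremum is over all laws $P$ and all $[0,1]$-valued $P$-martingales $(U_i)$, and $Q=\mathsf Q_\delta(P)$. Conditioning on the first $k$ visits gives $v_{k+l}\le v_k+v_l$. Therefore
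$$\lambda(\delta)=\lim_k\frac{v_k(\delta)}k=\inf_k\frac{v_k(\delta)}k$$
exists. Write $\Phi$ for the standard normal distribution function, and put
$$r_s=\rho_1+\dots+\rho_s,\qquad\tau_T^2=\sum_{s=1}^Tr_s^2.$$

**Theorem 4.1.** *Fix $\delta\ne1$. Let the profile vary with $T$ so that $\sqrt T\rho_1\to0$ and $\tau_T\to\tau\in[0,\infty]$. Put $\sigma=\tau\sqrt{\lambda(\delta)}$. Then*
$$B_T(\rho,\delta)\to2\Phi(\sigma/2)-1.$$
*If $\tau<\infty$, a point $(a,b)\in(0,1)^2$ is a limit point of $(\psi,\psi^o)$ along models satisfying M($\rho$) if and only if*
$$|\Phi^{-1}(a)-\Phi^{-1}(b)|\le\sigma.$$
*Both statements remain true if we allow only models with $w_t\ge e^{-\rho_1}$.*

**Theorem 4.2.** *For every $\delta$ we have $\theta^2/576\le\lambda(\delta)\le2\theta^2$. Moreover,*
$$\lambda(\delta)=\{1+o(1)\}\left(\frac{\log\delta}{2\pi}\right)^2\qquad\text{as }\delta\to1.$$

The proofs are in Appendices A.4 and A.5.

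Our main example spreads a fixed amount of informative dropout over the study. Suppose the dropout probabilities lie between $\eta/T$ and $\Gamma\eta/T$, and depend only on the observed past and the first $k$ missed visits. Then the profile below applies, with $\Lambda=(\Gamma-1)\eta+o(1)$.

**Corollary 4.1.** *Fix $\Lambda>0$, let $1\le k=k_T\le T$, and take $\rho_j=(\Lambda/T)\mathbf 1(j\le k)$.*

*(a) If $\delta\ne1$ is fixed and $k/\sqrt T\to x\in[0,\infty]$, then*
$$B_T\to2\Phi\!\left(\tfrac12x\Lambda\sqrt{\lambda(\delta)}\right)-1.$$
*The limit is unchanged if we require $\mathbb P(R_T=1\mid Z)\ge e^{-\Lambda}$.*

*(b) If $\delta=1$, or if (1) is imposed, the worst-case bias tends to zero if and only if $k/T\to0$.*

Indeed, in (a) we have $\tau_T\to x\Lambda$, and in (b) we have $I_T(\rho,1)\asymp\Lambda\sqrt{k/T}$.

For example, take $\Lambda=0.01$, $\delta=1.01$ and $k=\lceil T^{0.6}\rceil$. Require every subject, whatever their trajectory, to complete the study with probability at least $0.99$. The ordinary mean is then identified in the limit. For the incremental effect, the limiting worst-case error of every estimator is at least $1/2$, which is the error of a constant guess.

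**Remark 2.** Decaying dependence has a threshold too. Take $\rho_j=(\Lambda/T)j^{-\alpha}$ with $\alpha>0$. At $\delta=1$ the worst-case bias always vanishes. At fixed $\delta\ne1$ it tends to $0$ if $\alpha>1/2$ and to $1$ if $\alpha<1/2$. At $\alpha=1/2$, Theorem 4.1 applies with $\tau=\sqrt2\,\Lambda$.

### 4.2 A given observed distribution

An analyst faces one observed distribution, so we now ask whether these worst cases are exceptional. The *identified set* consists of the values of $\psi(\delta)$ over all models that satisfy M($\rho$) and produce the given observed distribution. Let
$$\Delta_s=\mathbb E_{Q^o}(Y\mid H_s)-\mathbb E_{Q^o}(Y\mid\overline O_{s-1})$$
be the change in predicted outcome when $X_s$ is revealed.

**Theorem 4.3.** *Fix $\delta\ne1$ and $\epsilon_0,c_0>0$. There is $c'>0$, depending only on these three numbers, such that the following holds for all $T$ and $\rho$. Suppose the observed distribution satisfies:*

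1. *the propensity scores $\pi_s^o$ of $P^o$ lie in $[\epsilon_0,1-\epsilon_0]$ for $1\le s<T$;*
2. *$0<\omega_t\le e^{-\rho_1}$ for $1\le t\le T$;*
3. *$\sum_{s=1}^T\mathbb E_{Q^o}|\Delta_s|\ge c_0\sqrt T$.*

*Then the identified set contains points on both sides of $\psi^o(\delta)$ at distance at least $c'\min\{1,\sqrt T\,r_T\}$.*

The proof is in Appendix A.6. For the profile in Corollary 4.1, $\sqrt T\,r_T=\Lambda k/\sqrt T$.

Condition 2 asks for enough dropout to carry the assumed dependence. The sum in condition 3 is a martingale variation of the kind studied by Mertens and Zamir (1977). It has order $\sqrt T$ when information about the outcome arrives steadily. For example, all three conditions hold if the observed covariates and treatments are independent fair coins, $\omega_t=e^{-\rho_1}$, and $Y=\operatorname{expit}(T^{-1/2}\sum_{s\ge1}X_s)$ with $X_s=\pm1$. In such data, dropout appears completely random.

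## 5 Discussion

With many timepoints, the KKN formula remains asymptotically valid well beyond MAR and beyond non-future dependence. We found the exact extent of this robustness in the worst case. For a fixed amount of informative dropout and fixed $\delta\neq1$, it ends when dropout depends on about $\sqrt T$ missed visits. Fresh randomization of each treatment extends it to $o(T)$ visits.

Our upper bounds concern identification, so sampling error must be added to them. Our lower bounds use dropout mechanisms that may depend on the whole history, and they use the fact that the propensity scores are unknown. Restricting either could narrow the identified set. We have not found a closed form for $\lambda(\delta)$ at fixed $\delta$, or the exact endpoints of the identified set at a given observed distribution.

# Appendix

## A Proofs

### A.1 Preliminary lemmas

Let $\mathcal G_{2s-1}$ be generated by $H_s$, and $\mathcal G_{2s}$ by $\overline O_s$. Steps $2s-1$ and $2s$ are the *covariate step* and the *treatment step* of visit $s$. The *oscillation* of a function is its supremum minus its infimum. Put
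$$G_a=\prod_{t\le a}w_t,\qquad b_j=\rho_j-\rho_{j+1},\qquad\nu(t,j)=\min(t+j-1,T).$$
We use three facts repeatedly.

**(F1)** The law of $Z$ given $R_a=1$ is proportional to $G_a\,dP$. For $t\le s$ and fixed $\overline O_{s-1}$, the oscillation of $\log w_t$ is at most $\rho_{s-t+1}$. Hence that of $\log G_s$ is at most $r_s$.

**(F2)** Suppose the step-$i$ kernel of $P'$ is proportional to $M_i>0$ times that of $P$. Then the step-$i$ kernel of $\mathsf Q_\delta(P')$ has density $M_i/\mathbb E_Q(M_i\mid\mathcal G_{i-1})$ with respect to that of $Q=\mathsf Q_\delta(P)$. This holds because the intervention multiplies a treatment kernel by $\delta^{A_s}$ and renormalizes it.

**(F3)** Let $V_{t,j}\in[0,1]$ be a function of $\overline O_{\nu(t,j)}$, and let $\ell_t=\sum_{j=1}^Tb_jV_{t,j}\in[0,\rho_1]$. If $\log w_t$ equals $\pm\ell_t$ plus a function of $\overline O_{t-1}$, then M($\rho$) holds. This is because $\sum_{l\ge j}b_l=\rho_j$.

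Next consider a $P$-martingale $U$. Write
$$d_i=\mathbb E_Q(U_i\mid\mathcal G_{i-1})-U_{i-1},\qquad\sigma_i^2=\operatorname{Var}_Q(U_i\mid\mathcal G_{i-1}).$$
At covariate steps $d_i=0$. At a treatment step with propensity score $0$ or $1$, we have $d_i=\sigma_i=0$.

At any other treatment step, let $p$ and $q$ be the propensity scores under $P$ and $Q$. Let $D$ be the distance between the two possible values of $U_i$. Then $|d_i|=|q-p|D$ and $\sigma_i^2=q(1-q)D^2$. Direct calculation gives
$$\frac{(q-p)^2}{q(1-q)}=\frac{(\delta-1)^2p(1-p)}{\delta},\qquad\frac{|q-p|}{q(1-q)}=\frac{|\delta-1|(\delta p+1-p)}{\delta}.$$
With $\kappa^2=(\delta-1)^2/(4\delta)=\theta^2/(1-\theta^2)$, it follows that
$$|d_i|\le\kappa\sigma_i,\qquad D|d_i|\le|\delta-1|\max(1,\delta^{-1})\,\sigma_i^2.\tag{3}$$

**Lemma A.1.** *We have $\sqrt{v_k}\le\frac12+\theta\sqrt{2k}$. If $U$ does not move at treatment steps, the expectation in (2) is at most $1/4$.*

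*Proof.* Let $\Sigma=\mathbb E_Q\sum_i\sigma_i^2$. Since $|U_{i-1}-\frac12|\le\frac12$,
$$\mathbb E_Q\{(U_i-\tfrac12)^2\mid\mathcal G_{i-1}\}\ge(U_{i-1}-\tfrac12)^2-|d_i|+\sigma_i^2.$$
Summing gives $\Sigma\le\frac14+\mathbb E_Q\sum_i|d_i|$, which proves the second claim.

By (3) and Cauchy–Schwarz, $\Sigma\le\frac14+\kappa\sqrt{k\Sigma}$, so $\sqrt\Sigma\le\frac12+\kappa\sqrt k$. If $\theta^2\le1/2$, then $\kappa\le\sqrt2\,\theta$ and the first claim follows. Otherwise use $\Sigma\le k/2\le\theta^2k$. ∎

**Lemma A.2.** *Let $P$ and $P'$ be laws of $k$ visits such that $\log(dP'/dP)$ has oscillation at most $\gamma\le1$. Then*
$$\mathrm{KL}\{\mathsf Q_\delta(P)\,\|\,\mathsf Q_\delta(P')\}\le2\gamma^2\left(\tfrac12+\theta\sqrt{2k}\right)^2.$$
*If $P$ and $P'$ have the same propensity scores, $\theta$ may be replaced by $0$.*

*Proof.* Assume $\gamma>0$. Rescale $dP'/dP$ to take values in $[1,e^\gamma]$, and let $M_i$ be its $P$-conditional expectation given $\mathcal G_i$. By (F2) and the chain rule, the divergence equals
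$$\sum_i\mathbb E_Q\{\log\mathbb E_Q(M_i\mid\mathcal G_{i-1})-\log M_i\}.$$
The second derivative of $-\log$ is at most $1$ on $[1,\infty)$. So this sum is at most $\frac12\mathbb E_Q\sum_i\operatorname{Var}_Q(M_i\mid\mathcal G_{i-1})$.

Apply Lemma A.1 to $(M_i-1)/(e^\gamma-1)$ and use $e^\gamma-1\le2\gamma$. If the propensity scores agree, $M$ does not move at treatment steps. ∎

**Lemma A.3.** *Let $\phi(u)=-\log(1-u^2)$. If $|u|<1$, $|h|\le1/4$ and $u'=u+(1-u^2)h$, then $|u'|<1$ and*
$$\phi(u')-\phi(u)\le2uh+4h^2.$$

*Proof.* We have $1-u'=(1-u)\{1-(1+u)h\}$ and $1+u'=(1+u)\{1+(1-u)h\}$. Both are positive. Apply the inequality $-\log(1-x)\le x+x^2$, valid for $|x|\le1/2$, to the two factors in braces. ∎

### A.2 Proof of Theorem 3.1: upper bounds

Write $I=I_T(\rho,\delta)$. We prove the stronger statement
$$\mathrm{TV}(Q,Q^o)\le4I.\tag{4}$$
We may assume $I\le1$, so that $r_T\le I\le1$.

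For $m\ge0$, split the visits $1,\dots,T$ into consecutive blocks of length $2^m$, the last possibly shorter. If $s$ lies in a block with first visit $s_0$, put
$$a_m(s)=\max(0,\ s_0-2^m+1).$$
Let $P^{(m)}$ have the true law of $O_0$ and the kernels $\mathbb P(dO_s\mid\overline O_{s-1},R_{a_m(s)}=1)$. Then $P^{(0)}=P^o$, and $P^{(m)}=P$ once $2^m>T$.

Fix a block at level $m$, and condition on $\overline O_{s_0-1}$. Both $a_m$ and $a_{m+1}$ are constant on this block. Its laws under $P^{(m)}$ and $P^{(m+1)}$ are therefore its true conditional laws given $R_{a_m}=1$ and $R_{a_{m+1}}=1$.

By (F1), their density ratio is proportional to a conditional expectation of $\prod_{a_{m+1}<t\le a_m}w_t$. Each $t$ in this product satisfies $2^m\le s_0-t+1<3\cdot2^m$. So the log density ratio has oscillation at most
$$\gamma_m=\sum_{2^m\le j<3\cdot2^m}\rho_j\le1.$$

When $2^m\le T$ there are at most $2T/2^m$ blocks. Lemma A.2, the chain rule and Pinsker's inequality give
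$$
\begin{aligned}
\mathrm{TV}\{\mathsf Q_\delta(P^{(m)}),\mathsf Q_\delta(P^{(m+1)})\}
&\le\sqrt T\,\gamma_m\{2^{-(m+1)/2}+2\theta\}\\
&\le2\sqrt T\sum_{2^m\le j<3\cdot2^m}\rho_j(j^{-1/2}+\theta).
\end{aligned}
$$
Each $j$ appears for at most two values of $m$. Summing over $m$ proves (4).

Under (1), all the laws $P^{(m)}$ have the same propensity scores. The argument then holds with $\theta$ replaced by $0$. ∎

### A.3 Proof of Theorem 3.1: lower bounds

Shrinking the profile shrinks the class of models. It therefore suffices to prove that the bias is at least a universal multiple of $I$ when $I\le1/100$.

**Step 1: a martingale that stays away from its endpoints.** Let the $X_s\in\{-1,1\}$ and the $A_s$, $s<T$, be independent fair coins. For $s<T$, put $S_s=2A_s-1$ if $\delta\ge1$, and $S_s=1-2A_s$ otherwise. Put $S_T=0$. For $s<T$, the sign $S_s$ has mean $0$ under $P$ and mean $\theta$ under $Q$.

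For $0<\epsilon\le1/8$, set $u_0=0$ and
$$u_s=u_{s-1}+(1-u_{s-1}^2)\left(\epsilon X_s-\frac\theta8u_{s-1}S_s\right).\tag{5}$$
By Lemma A.3, this is a $P$-martingale in $(-1,1)$. The right side increases with $X_s$, and its derivative in $u_{s-1}$ is at least $1/2$. Thus $u_s$ is nondecreasing in every covariate.

For $s<T$, Lemma A.3 also gives
$$\mathbb E_Q\{\phi(u_s)-\phi(u_{s-1})\mid\overline O_{s-1}\}\le4\epsilon^2-\tfrac3{16}\theta^2u_{s-1}^2.$$
The variables $u_0,\dots,u_{T-1}$ do not involve $S_T$. To bound them, we may therefore treat $S_T$ like the other signs and sum this inequality.

If $\epsilon=\theta/8$, summing gives $\sum_{s<n}\mathbb E_Qu_s^2\le n/3$. If $\epsilon=j^{-1/2}/8$ and $s<j$, it gives $\mathbb E_Qu_s^2\le\mathbb E_Q\phi(u_s)\le1/16$. Hence
$$\sum_{s=0}^{n-1}\mathbb E_Q(1-u_s^2)\ge\frac{2n}3\tag{6}$$
holds for every $n$ in the first case, and for $n\le j$ in the second.

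**Step 2: the dropout mechanism.** Put $\epsilon_j=\max(j^{-1/2},\theta)/8$. Let $u^{t,j}$ follow (5) with parameter $\epsilon_j$, started from $u^{t,j}_{t-1}=0$. Define
$$\log w_t=\frac12\sum_{j=1}^Tb_j\left(u^{t,j}_{\nu(t,j)}-1\right).$$
By (F3), M($\rho$) holds and $e^{-\rho_1}\le w_t\le1$.

Fix $\overline O_{s-1}$. Let $G_s^\pm$ denote $G_s$ with $X_s$ set to $\pm1$, and let $g^\pm=\mathbb E_P(G_s^\pm\mid\overline O_{s-1})$. By (F1),
$$\mu_s:=\mathbb E_{Q^o}(X_s\mid\overline O_{s-1})=\frac{g^+-g^-}{g^++g^-}.$$
Since $r_s\le1$, there is $g>0$ with $g\le G_s^-\le G_s^+\le eg$. So $G_s^+-G_s^-\ge g\log(G_s^+/G_s^-)$. Taking expectations and using the martingale property, we obtain
$$\mu_s\ge\frac{\beta_s}{2e},\qquad\beta_s=\sum_{j=1}^T\ \sum_{t:\,1\le t\le s\le t+j-1}b_j\epsilon_j\{1-(u^{t,j}_{s-1})^2\}.$$

Let $\beta=\sum_jjb_j\epsilon_j$, so that $0\le\beta_s\le\beta$. By (6) and the inequality $\sum_{t=1}^T\min(j,T-t+1)\ge jT/2$,
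$$\mathbb E_Q\sum_s\beta_s\ge T\beta/3.\tag{7}$$
Summation by parts gives
$$8\beta\ge\frac13\sum_jb_j(2\sqrt j+\theta j)\ge\frac13\sum_j\rho_j(j^{-1/2}+\theta).$$
Thus $\sqrt T\beta\ge I/24$.

**Step 3: the outcome.** Put $N_s=T^{-1/2}\sum_{t=1}^sX_t$ and $Y=\operatorname{expit}(N_T)$. Treatment has no effect, and $\psi(\delta)=1/2$.

Let $m_s(x)=\mathbb E_P\operatorname{expit}(x+N_T-N_s)$. Telescoping $m_s(N_s)$ under $Q^o$ gives
$$\psi^o-\psi=\sum_s\mathbb E_{Q^o}(\mu_sD_s),$$
where
$$D_s=\tfrac12\{m_s(N_{s-1}+T^{-1/2})-m_s(N_{s-1}-T^{-1/2})\}\ge0.$$
Chebyshev's inequality gives $P(|N_T-N_s|\le2)\ge3/4$. So $D_s\ge c_1/\sqrt T$ whenever $|N_{s-1}|\le10$, where $c_1=\frac34\operatorname{expit}'(13)$.

Let $W=\sum_s\beta_s\mathbf 1(|N_{s-1}|\le10)$, which lies in $[0,T\beta]$. By (7), Chebyshev's inequality and (4),
$$\mathbb E_{Q^o}W\ge T\beta\left(\tfrac13-\tfrac1{100}-4I\right)\ge T\beta/4.$$
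Therefore
$$\psi^o-\psi\ge\frac{c_1\sqrt T\beta}{8e}\ge\frac{c_1I}{192e}.$$

For part (b), use the construction made for $\delta=1$. Its dropout mechanism and outcome depend only on the covariates. So (1) holds, and neither $\psi$ nor $\psi^o$ depends on $\delta$. ∎

### A.4 Proof of Theorem 4.1

We use the following martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). Suppose the terms of a martingale difference array are bounded by constants tending to zero. Suppose also that the sums of their conditional variances converge in probability to a constant $\sigma^2$. Then the row sums converge in distribution to $N(0,\sigma^2)$.

**Lemma A.4.** *For each $T$, let $\xi_1,\dots,\xi_{2T}$ be martingale differences with $|\xi_i|\le C/\sqrt T$. Let $V$ be the sum of their conditional variances, and let $L=\prod_i(1+\xi_i)$. Put $L_\sigma=\exp(\sigma N-\sigma^2/2)$, with $N$ standard normal.*

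*(i) If $V\to\sigma^2$ in probability, then $L\to L_\sigma$ in distribution.*

*(ii) If $(V-\sigma^2)_+\to0$ in probability, then $\limsup\mathbb E(L-y)_+\le\mathbb E(L_\sigma-y)_+$ for every $y>0$.*

*Proof.* We have $\log L=\sum\xi_i-\frac12\sum\xi_i^2+O(T^{-1/2})$ and $\mathbb E(\sum\xi_i^2-V)^2=O(1/T)$. This proves (i), and the same argument works with $3T$ terms.

For (ii), append $T$ terms equal to $\pm\sqrt{(\sigma^2-V)_+/T}$, with independent fair signs. The enlarged product $L'$ converges in distribution to $L_\sigma$. By conditional Jensen,
$$\mathbb E(y-L)_+\le\mathbb E(y-L')_+\to\mathbb E(y-L_\sigma)_+.$$
Adding $1-y$ gives (ii), since $\mathbb EL=\mathbb EL_\sigma=1$. ∎

Suppose first that $\tau<\infty$. Since $\rho$ is nonincreasing, $r_s\ge(s/T)r_T$. Hence $Tr_T^2\le3\tau_T^2$, and $r_T=O(T^{-1/2})$.

**Step 1: linearization.** Take any sequence of models satisfying M($\rho$). For a step $i$ of visit $s$, put
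$$M_i=\mathbb E_P(G_s\mid\mathcal G_i),\qquad F_i=\mathbb E_P(\log G_s\mid\mathcal G_i).$$
By (F1) and (F2),
$$L:=\frac{dQ^o}{dQ}=\prod_i(1+\xi_i),\qquad\xi_i=\frac{M_i}{\mathbb E_Q(M_i\mid\mathcal G_{i-1})}-1.$$
Given $\overline O_{s-1}$, the oscillation of $\log G_s$ is at most $r_T$. Expanding the exponential gives, uniformly,
$$\xi_i=F_i-\mathbb E_Q(F_i\mid\mathcal G_{i-1})+O(r_T^2).$$
So the $\xi_i$ are $Q$-martingale differences of size $O(T^{-1/2})$. The sum $V$ of their conditional variances is bounded, and
$$V=\sum_i\operatorname{Var}_Q(F_i\mid\mathcal G_{i-1})+o(1).\tag{8}$$

**Step 2: the upper bound.** Fix $m$, and split the visits into blocks of length $m$. An incomplete final block contributes $o(1)$ to (8).

In a block starting at $s_0$, replace $G_s$ by $G_{s_0}$ in the definition of $F_i$. Given $\overline O_{s-1}$, the oscillation of $\log(G_s/G_{s_0})$ is at most $m\rho_1$. The total change in (8) is therefore $O(Tm\rho_1r_T)=o(1)$.

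After this replacement, and given $\overline O_{s_0-1}$, the $F_i$ in the block form a $P$-martingale in an interval of length $r_{s_0}$. By (2), the block's contribution has $Q$-conditional mean at most $r_{s_0}^2v_m$. These bounds sum to at most $\tau_T^2v_m/m$.

Each block contributes $O(1/T)$. So the sum of the contributions differs from the sum of their conditional means by $O(T^{-1/2})$ in $L_2(Q)$. Since $m$ is arbitrary,
$$(V-\sigma^2)_+\to0\quad\text{in }Q\text{-probability}.\tag{9}$$

For $y>0$ we have $\psi^o-y\psi\le\mathbb E_Q(L-y)_+$. Take $y=\exp(\sigma z-\sigma^2/2)$ for a real $z$. Lemma A.4(ii) gives
$$\limsup(\psi^o-y\psi)\le\Phi(\sigma-z)-y\,\Phi(-z).$$
The choice $z=\sigma/2$ bounds $\limsup(\psi^o-\psi)$ by $2\Phi(\sigma/2)-1$. At a limit point $(a,b)$, the choice $z=-\Phi^{-1}(a)$ gives $b\le\Phi\{\Phi^{-1}(a)+\sigma\}$. Replacing $Y$ by $1-Y$ gives the bounds in the other direction.

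**Step 3: attainment.** If $\sigma=0$, constant outcomes suffice, so assume $\sigma>0$. Let $O_0$ be constant. On visits $1,\dots,T-1$, choose $P$ and $U$ that come within $1$ of the supremum $v_{T-1}$. The last covariate $X_T=Y$ will be a function of the earlier visits, and $U$ stays constant at visit $T$. Set
$$\log w_t=\sum_jb_j\left(U_{2\nu(t,j)}-1\right).$$
By (F3), M($\rho$) holds and $e^{-\rho_1}\le w_t\le1$.

For a step $i$ of visit $s$, the martingale property shows that $F_i-r_sU_i$ is a function of $\overline O_{s-1}$. Here we used
$$\sum_{t\le s}\ \sum_{j\ge s-t+1}b_j=r_s.\tag{10}$$
Let $J_s$ be the sum of the two $Q$-conditional variances of $U$ at visit $s$. By (8), $V=\sum_sr_s^2J_s+o(1)$.

Our choice of $U$ gives $\mathbb E_Q\sum_{s\le T}J_s\ge\lambda(T-1)-1$. Also, uniformly in $n\le T$,
$$\mathbb E_Q\sum_{s\le n}J_s\le v_n\le\lambda n+o(T).$$
Hence $\mathbb E_Q\sum_{s>n}J_s\ge\lambda(T-n)-o(T)$. With $r_0=0$, summation by parts gives
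$$\mathbb E_Q\sum_sr_s^2J_s=\sum_{n=0}^{T-1}(r_{n+1}^2-r_n^2)\,\mathbb E_Q\sum_{s>n}J_s\ge\lambda\tau_T^2-o(1).$$
Together with (9) and the boundedness of $V$, this shows that $V\to\sigma^2$ in $L_1(Q)$. By Lemma A.4(i), $L\to L_\sigma$ in distribution.

The variable $L$ depends only on the visits before $T$, and it is unaffected by the choice of $Y$. Take $Y=\mathbf 1(L>y)$, with $y$ as in Step 2. Then
$$\psi\to\Phi(-z),\qquad\psi^o=1-\mathbb E_Q\{L\mathbf 1(L\le y)\}\to\Phi(\sigma-z).$$
This attains the upper boundary of the stated region, and $z=\sigma/2$ attains the limit of $B_T$. Complementary outcomes attain the lower boundary. Convex combinations of two outcomes with the same limit of $\psi$ attain the points in between.

Finally, suppose $\tau=\infty$. For fixed $K$, shrink the profile by the factor $K/\tau_T$. The finite case gives $\liminf B_T\ge2\Phi(K\sqrt\lambda/2)-1$. Let $K\to\infty$, using the fact that $\lambda>0$, which is proved next. ∎

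### A.5 Proof of Theorem 4.2

Lemma A.1 gives $\lambda\le2\theta^2$. For the lower bound, assume $\theta>0$ and run (5) with $\epsilon=\theta/8$. Let $U$ be the $P$-martingale equal to $(1+u_s)/2$ at the end of visit $s$. Its conditional variance at the covariate step is $\theta^2(1-u_{s-1}^2)^2/256$. By (6) and Jensen's inequality, $\lambda\ge(\theta^2/256)(2/3)^2=\theta^2/576$.

Since $\theta\sim|\log\delta|/2$, it remains to prove that $\lambda/\theta^2\to1/\pi^2$. On $(-\pi/2,\pi/2)$ define
$$f(x)=-2\log\cos x,\qquad f'(x)=2\tan x,\qquad f''(x)=2(1+\tan^2x).$$

**Upper bound.** Fix $0<l<\pi/2$. Let $C$ be a Lipschitz constant for $\tan^2$ on $[-l,l]$, and fix $0<\epsilon<1/C$. Rescale a martingale in (2) to take values in $[-l,l]$. Consider one step from $x$ to $x'$, with $Q$-drift $d$ and $Q$-conditional variance $s^2$.

At a covariate step, $f''\ge2$ gives $\mathbb E_Qf(x')-f(x)\ge s^2$.

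At a nondegenerate treatment step, let $\mathcal J$ be the interval between the two possible values of $x'$. It contains $x$ and $x+d$. Taylor's theorem at $x+d$, followed by convexity at $x$, gives
$$\mathbb E_Qf(x')-f(x)\ge-2|d\tan x|+\left(1+\min_{\mathcal J}\tan^2\right)s^2.$$
If $\mathcal J$ has length at most $\epsilon$, the first bound in (3) shows that this is at least
$$(1-C\epsilon)s^2+s^2\tan^2x-2\kappa s|\tan x|\ \ge\ (1-C\epsilon)s^2-\kappa^2.$$
If $\mathcal J$ is longer than $\epsilon$, the second bound in (3) gives $2|d|\tan l\le C\epsilon s^2$ once $\delta$ is close enough to $1$, depending only on $l$ and $\epsilon$. The same lower bound then holds.

Summing over all steps, we get
$$(1-C\epsilon)(2l)^2v_k\le f(l)+k\kappa^2.$$
Divide by $k\theta^2$. Then let $k\to\infty$, $\delta\to1$, $\epsilon\to0$ and $l\to\pi/2$, in that order. This gives $\limsup\lambda/\theta^2\le1/\pi^2$.

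**Lower bound.** Fix $K\ge1$. Put $h(x)=\operatorname{sgn}(x)\min(K,|\cot x|)$ for $x\ne0$, and $h(0)=K$. With independent treatment signs $S_s$ as in Appendix A.3, set
$$x_0=0,\qquad x_s=x_{s-1}-\theta h(x_{s-1})S_s.$$
We have $|h(x)|\le\sqrt{K^2+1}\cos x$. For small $\theta$, each step from $x$ therefore has length at most $\frac12\cos x$. The process is a $P$-martingale in $(-\pi/2,\pi/2)$, and the cosine stays at least $\frac12\cos x$ along the step.

Since $|f'''|\le4/\cos^3$, Taylor's theorem gives, uniformly in $x$,
$$\mathbb E_Qf(x')-f(x)=\theta^2\{h^2-1+(1-h\tan x)^2\}+O_K(\theta^3).$$
Now $h\tan x\in[0,1]$, and it equals $1$ unless $|h|=K$. Thus $(1-h\tan x)^2\le h^2/K^2$. Summing over $k$ visits and using $f\ge0=f(x_0)$, we obtain
$$\frac1k\sum_{s=0}^{k-1}\mathbb E_Qh(x_s)^2\ge\frac{1-O_K(\theta)}{1+K^{-2}}.$$
The martingale $U=\frac12+x/\pi$ lies in $[0,1]$. Its $Q$-conditional variances are $\theta^2(1-\theta^2)h^2/\pi^2$. Letting $k\to\infty$, $\theta\to0$ and $K\to\infty$ gives $\liminf\lambda/\theta^2\ge1/\pi^2$. ∎

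### A.6 Proof of Theorem 4.3

Put $\zeta=\sqrt T\,r_T$. Shrinking the profile preserves condition 2. So it suffices to construct a model with $\psi-\psi^o\ge c'\zeta$ when $\zeta$ is at most a small constant $\zeta_0\le1$. Applying the construction to $1-Y$ then gives a point on the other side. All constants in $O(\cdot)$ below are universal.

**Step 1: models with the given observed law.** We use backward exponential tilting, as in the selection models of Robins et al. (2000). Let $U$ be any $[0,1]$-valued $P^o$-martingale, and put $\ell_t=\sum_jb_jU_{2\nu(t,j)}$.

For $t=T,\dots,1$, we define two laws $\Pi_t^+$ and $\Pi_t$ for $(O_t,\dots,O_T)$ given $\overline O_{t-1}$. Under $\Pi_t^+$, draw $O_t$ from its $P^o$-kernel, and draw any later visits from $\Pi_{t+1}$. Then set
$$n_t=\int e^{\ell_t}\,d\Pi_t^+,\qquad d\Pi_t=\frac{e^{\ell_t}}{n_t}\,d\Pi_t^+,\qquad w_t=\omega_tn_te^{-\ell_t}.$$
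Let $P$ be the observed law of $O_0$ followed by $\Pi_1$. Condition 2 gives $w_t\le1$, and (F3) gives M($\rho$).

We have $w_t\,d\Pi_t=\omega_t\,d\Pi_t^+$. By forward induction, given $\overline O_{t-1}$, the remaining visits have law $\Pi_t$ when $R_{t-1}=1$ and law $\Pi_t^+$ when $R_t=1$. The same induction shows that the observed retention probability is $\omega_t$. So the model has the prescribed observed law.

**Step 2: expansion of the bias.** Fix a step $i$ of visit $s$, and let $F=\sum_{t\le s}\ell_t$. By (F1), the step-$i$ kernel of $P$ is proportional to $\mathbb E_{\Pi_s^+}(e^F\mid\mathcal G_i)$ times that of $P^o$. Given $\overline O_{s-1}$, the oscillation of $F$ is at most $r_T$.

The laws $\Pi_s^+$ and $P^o$ have the same kernel at visit $s$. By (F1), their kernels at later visits have density ratios in $[e^{-r_T},e^{r_T}]$, and hence KL divergence $O(r_T^2)$. By the chain rule and Pinsker's inequality, their conditional laws given $\mathcal G_i$ differ by $O(\zeta)$ in total variation.

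Replacing $\Pi_s^+$ by $P^o$ therefore changes the conditional mean of $F$ by $O(r_T\zeta)$. By (10) and (F2), $dQ/dQ^o=\prod_i(1+\xi_i)$, where
$$\xi_i=r_s\widetilde U_i+O(r_T\zeta),\qquad\widetilde U_i=U_i-\mathbb E_{Q^o}(U_i\mid\mathcal G_{i-1}).$$
The error terms are $Q^o$-martingale differences, so their sum has $L_2(Q^o)$ norm $O(\zeta^2)$.

Let $L_i=\prod_{l\le i}(1+\xi_l)$. Since $|\xi_i|=O(r_T)$, we have $\mathbb E_{Q^o}(L_i-1)^2=O(\zeta^2)$. Therefore
$$L_{2T}-1-\sum_i\xi_i=\sum_i(L_{i-1}-1)\xi_i$$
also has norm $O(\zeta^2)$. Writing $\widetilde Y_i=\mathbb E_{Q^o}(Y\mid\mathcal G_i)-\mathbb E_{Q^o}(Y\mid\mathcal G_{i-1})$, we conclude that
$$\psi-\psi^o=\sum_{i=1}^{2T}r_{\lceil i/2\rceil}\,\mathbb E_{Q^o}(\widetilde U_i\widetilde Y_i)+O(\zeta^2).\tag{11}$$
Note that $\widetilde Y_{2s-1}=\Delta_s$ and $\sum_i\mathbb E_{Q^o}\widetilde Y_i^2\le1$.

**Step 3: choice of the martingale.** By condition 1, the intervention moves each $\pi_s^o$, $1\le s<T$, by at least some $a_0=a_0(\delta,\epsilon_0)\in(0,1)$. Take $0<\eta\le a_0/4$ and $0<\epsilon\le1/8$. Set $U_i=(1+u_i)/2$, where $u_0=0$ and $u_i=u_{i-1}+(1-u_{i-1}^2)h_i$, with
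$$
\begin{aligned}
h_{2s-1}&=\epsilon\{\operatorname{sgn}\Delta_s-\mathbb E_{P^o}(\operatorname{sgn}\Delta_s\mid\overline O_{s-1})\},\\
h_{2s}&=-\eta\operatorname{sgn}(\delta-1)\,u_{2s-1}(A_s-\pi_s^o).
\end{aligned}
$$
This is a $P^o$-martingale, and $h_{2T}=0$.

By Lemma A.3, the $Q^o$-drift of $\phi(u_i)$ is at most $4\epsilon^2$ at a covariate step. At the treatment step of a visit $s<T$, it is at most $-\eta a_0u_{2s-1}^2$. Summing, and using $|u_{2s}|\le2|u_{2s-1}|$, we get
$$\sum_{i=0}^{2T-2}\mathbb E_{Q^o}u_i^2\le\alpha^2T,\qquad\alpha=\epsilon\sqrt{\frac{20}{\eta a_0}}.\tag{12}$$

The covariate steps contribute
$$\frac\epsilon2\sum_sr_s\,\mathbb E_{Q^o}\{(1-u_{2s-2}^2)|\Delta_s|\}$$
to (11). By Cauchy–Schwarz, the visits $s\le c_0^2T/4$ account for at most $c_0\sqrt T/2$ of the sum in condition 3. At the other visits, $r_s\ge c_0^2r_T/4$. Hence $\sum_sr_s\mathbb E_{Q^o}|\Delta_s|\ge c_0^3\zeta/8$.

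By (12) and Cauchy–Schwarz, $\sum_sr_s\mathbb E_{Q^o}(u_{2s-2}^2|\Delta_s|)\le\alpha\zeta$. Likewise, the treatment steps contribute at most $\eta\alpha\zeta/2$ in absolute value. Therefore
$$\psi-\psi^o\ge\frac{\epsilon\zeta}2\left(\frac{c_0^3}8-\alpha-\sqrt{\frac{20\eta}{a_0}}\right)-O(\zeta^2).$$
Choose $\eta$ so that the square root is at most $c_0^3/32$. Then choose $\epsilon$ so that $\alpha\le c_0^3/32$. For small enough $\zeta_0$, this gives $\psi-\psi^o\ge\epsilon c_0^3\zeta/64$. All of these choices depend only on $\delta$, $\epsilon_0$ and $c_0$. ∎
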